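# Revealing a Bayesian Student's Observable Belief by Teaching: The Worst-Case Number of Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that teaches crowd workers needs to know what they believe, yet one round of answers can leave a belief unidentifiable. We show that teaching itself removes this ambiguity, and we determine how long it takes in the worst case. We study the pedagogical game of Yang, Xue and Gomes with an honest Bayesian student of known learnability, repeatable examples, and no limit on the number of practice questions. For every finite hypothesis class and ground truth set, the teacher can estimate the part of the prior that affects answers. This is the whole prior when the ground truth separates the hypotheses.

A dimension count, which we call the overlap, bounds the number of rounds from below. For integers $p,\tau\ge2$, we prove that $p(\tau-1)+1$ rounds suffice for every class with overlap at most $\tau$ and at most $m=\binom{p\tau}{p}$ hypotheses. For $p\ge3$ this is tight in the worst case, including the leading constant, as $p\tau\to\infty$. The worst case therefore has order $\tau\log m/\log\tau$. The proof rests on a Kruskal–Katona type inequality for the common kernels of any analytic family of linear maps. The same inequality shows that an irreducible invariant cone of dimension at most $m^{1-\varepsilon}$, in an irreducible representation of dimension $m$, has generic rank within a factor $1/\varepsilon$ of the parameter count.

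## KEYWORDS

Machine teaching; Bayesian learners; Identifiability; Crowdsourcing; Secant varieties

## 1 INTRODUCTION

Crowd workers who lack domain knowledge can be trained with expert-labeled examples. Which examples help depends on what a worker already believes, and the standard methods for teaching Bayesian learners take the prior as an input [14, 18]. Yang, Xue and Gomes [17] proposed an interactive game in which the teacher infers the belief from practice answers. They also identified the obstacle: different beliefs can produce the same distribution of answers. Their teacher therefore plans against every belief consistent with the current round.

However, two beliefs that look alike now may respond differently to a lesson. This raises two questions.

- **Identifiability.** How much of the belief can a teacher recover by alternating lessons and practice?
- **Round complexity.** How many rounds does she need?

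Earlier work on unknown learners addresses other questions. Devidze et al. [4] study teaching when an approximate prior is supplied. Dasgupta et al. [3] teach a black-box learner without identifying it. Teachers that diagnose their students have been studied for gradient learners [11] and Gaussian processes [16]. We know of no earlier bounds on the rounds needed to identify a prior over an arbitrary finite class.

The difficulty is that different rounds can repeat information in ways that counting equations does not detect. In algebraic geometry this phenomenon is called secant defectivity. It has been studied for toric varieties by tropical and matroid methods [5, 10, 12]. The closest general result is due to Taveira Blomenhofer and Casarotti [15], who build on Ådlandsvik [1]. They show that $m/r+r$ general tangent spaces of an $r$-dimensional irreducible invariant cone span an irreducible representation of dimension $m$. This is within a constant factor of the count $m/r$ only when $r=O(\sqrt m)$.

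Our main contribution is to answer both questions for an honest student of known learnability, when examples may be repeated and practice questions are unlimited. Let $m$ be the number of hypotheses and $n$ the number of features. Section 2 defines the observable part of a belief and a dimension count called the overlap.

**We show that random lessons reveal the observable belief.** If $p,\tau\ge2$ are integers, the overlap is at most $\tau$, and $m\le\binom{p\tau}{p}$, then $p(\tau-1)+1$ rounds suffice. The number of rounds is also at most $\tau+\tau/\log_2\tau+n/2$ (Theorem 3.5). The lessons are non-adaptive and have polynomial size.

**We prove lower bounds for all adaptive, randomized teachers.** Every class needs at least as many rounds as its overlap (Theorem 4.2). For $p\ge3$, some classes satisfying the conditions above need more than $p(\tau-1)-2(p\tau)^{2/3}$ rounds (Theorem 4.3).

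**We establish a general inequality behind these bounds.** Suppose any $K$ members of an analytic family of linear measurements share a blind direction. Theorem 3.2 produces one subspace on which every measurement has small rank, with a binomial bound that is attained by exterior powers. As a consequence, the bound of [15] can be replaced by $1+(m/r-1)\ln m/\ln(m/r)$ (Theorem 5.1). For $r=m^{2/3}$, this gives $3m^{1/3}$ in place of roughly $m^{2/3}$.

## 2 GAME-THEORETIC MODEL OF BELIEF IDENTIFICATION

**Table 1: Main Notation**

| Notation | Description | Notation | Description |
|---|---|---|---|
| $\mathcal Z$, $n$ | Features, their number | $\mathcal H$, $m$ | Hypotheses, their number |
| $\mathcal G$ | Ground truth features | $e_h$ | Mistakes of $h$ on $\mathcal G$ |
| $\rho$ | Student's prior | $\Phi(\rho)$ | Observable belief |
| $N(\mathcal H,\mathcal G)$ | Round complexity | $\tau(\mathcal H,\mathcal G)$ | Overlap |

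### 2.1 Classification Settings

Let $\mathcal Z$ be a set of $n$ features, and let $\mathcal H\subseteq\{0,1\}^{\mathcal Z}$ contain $m\ge2$ hypotheses, including the target $h^*$. Experts have labeled a nonempty set $\mathcal G\subseteq\mathcal Z$ according to $h^*$. The vector $e_h\in\{0,1\}^{\mathcal G}$ marks the mistakes of $h$ on $\mathcal G$. Questions are drawn from a distribution $\mathcal D$ with full support on $\mathcal Z$.

The student has an arbitrary prior $\rho$ on $\mathcal H$ and a learnability $0<\alpha<\infty$. Under the noise-tolerant likelihood of [17], an example multiplies the relative weight of each contradicting hypothesis by $e^{-\alpha}$. After each $x\in\mathcal G$ has been shown $c(x)$ times, his belief is proportional to
$$\rho(h)\,e^{-\alpha\langle c,e_h\rangle}.$$

### 2.2 Formal Definition of the Identification Game

Each of the $N$ rounds has two stages.

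1) **Teaching Stage.** The teacher shows a finite, possibly empty, multiset of ground truth examples. We write $c_t\in\mathbb N^{\mathcal G}$ for the cumulative counts in round $t$, and call $(c_1,\dots,c_N)$ the *schedule*.

2) **Practice Stage.** The student answers $k$ independent questions from $\mathcal D$, drawing a fresh hypothesis from his current belief for each one.

The teacher knows $\mathcal H$, $\mathcal D$, $\alpha$ and the ground truth. She may be adaptive and randomized.

We depart from [17] in two respects. First, teaching precedes practice, which changes the number of rounds by at most one. Second, an example may be shown repeatedly, and each showing is applied once.

A *cell* is a maximal set $C$ of hypotheses that agree on $\mathcal G$. Its members share a mistake vector $e_C$. Put
$$L_C=\operatorname{span}\{(1,h):h\in C\}\subseteq\mathbb R^{1+n},\qquad \mathcal L=\bigoplus_C L_C .$$
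The sum is external and carries the Euclidean norm, and $\dim\mathcal L\le m$. We write $z\in\mathbb R^{1+n}$ as $(z^0,z^1)$ and call the scalar $z^0$ its *mass*.

**Definition 2.1 (Observable Belief).** Let $\Phi:\mathbb R^{\mathcal H}\to\mathcal L$ be the surjective linear map
$$\Phi(f)_C=\sum_{h\in C}f(h)\,(1,h).$$
The observable belief of the student is $\Phi(\rho)$.

For $u\in\mathbb R^{\mathcal G}$ and $y\in\mathcal L$, define
$$A_u y=\sum_C e^{\langle u,e_C\rangle}y_C,\qquad 
\pi_u(\rho)=\frac{(A_u\Phi(\rho))^1}{(A_u\Phi(\rho))^0}.$$
After counts $c$, the student answers $1$ on feature $x$ with probability $\pi_{-\alpha c}(\rho)(x)$. Thus $\Phi(\rho)$ determines his answers and performance after every possible lesson, and no teacher can learn more than $\Phi(\rho)$.

The map $\Phi$ is injective exactly when every cell is affinely independent. In particular, it is injective when $\mathcal G$ *separates* $\mathcal H$, meaning that all cells are singletons.

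**Definition 2.2 (Round Complexity).** $N(\mathcal H,\mathcal G)$ is the least $N\ge1$ with the following property. For every $\varepsilon\in(0,1)$, there are a number $k$ and an $N$-round teacher whose estimate $\hat\Phi$ satisfies
$$\Pr\big(\|\hat\Phi-\Phi(\rho)\|\le\varepsilon\big)\ge1-\varepsilon\quad\text{for every prior }\rho.$$

Our bounds hold for every $h^*$, $\alpha$ and $\mathcal D$, so we omit these from the notation.

**Definition 2.3 (Overlap).** With $R$ ranging over the nonzero subspaces of $\mathbb R^{1+n}$,
$$\tau(\mathcal H,\mathcal G)=\max_R\left\lceil\frac{\sum_C\dim(L_C\cap R)}{\dim R}\right\rceil .$$

The numerator is the quantity that defines subspace designs in coding theory [9].

The overlap has a simple meaning when $\mathcal G$ separates $\mathcal H$. By Edmonds' theorem [6], a finite set of vectors splits into $t$ independent sets if and only if every subset $B$ has $|B|\le t\operatorname{rank}B$. The overlap is then the least number of affinely independent sets that cover $\mathcal H$.

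For example, the ten hypotheses of the "ROSA" task in [17] have a single affine dependence. Its coefficients are $1$ on colors, $-3$ on shapes and $2$ on borders. With a separating ground truth set, the overlap is $2$.

## 3 ON TEACHER'S BELIEF ESTIMATION

We first study arbitrary families of linear measurements, and then specialize to those produced by lessons.

### 3.1 Persistent Blind Directions

In this subsection the scalars are $\mathbb R$ or $\mathbb C$, and $\Omega$ is a connected real-analytic manifold. "Analytic" means real-analytic. For real $\lambda$, we write $\binom\lambda j=\lambda(\lambda-1)\cdots(\lambda-j+1)/j!$.

An analytic family of linear maps on a finite-dimensional space has maximal rank on an open dense set, because a nonzero minor is analytic. This also holds for maps into a function space, since finitely many evaluations witness the rank.

Let $K\ge1$, and let $\mathcal F$ be a finite-dimensional space of vector-valued analytic functions on $\Omega^K$, each symmetric in its $K$ arguments. For $u\in\Omega$, let $\operatorname{res}_u$ fix the last argument at $u$. Define
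$$a(\mathcal F)=\max_u\dim\operatorname{res}_u\mathcal F,\qquad b(\mathcal F)=\dim\mathcal F-a(\mathcal F).$$
These are the generic rank and nullity of restriction.

The next proof adapts the double induction of Green's hyperplane restriction theorem [8], which Caviglia [2] showed to require only weak genericity. The arithmetic follows Frankl's proof [7] of Lovász's form of the Kruskal–Katona theorem.

**LEMMA 3.1.** *The following hold.*

*(i) If $\lambda\ge0$ is real and $b(\mathcal F)\ge\binom{K+\lambda}{K}$, then $a(\mathcal F)\ge\binom{K+\lambda}{K-1}$.*

*(ii) If $j\ge0$ is an integer and $b(\mathcal F)\ge j$, then $a(\mathcal F)\ge jK-\binom j2$.*

**PROOF.** We may assume $\mathcal F\ne0$, so $a(\mathcal F)\ge1$. For $K=1$ both claimed bounds are at most $1$, and we are done.

Let $K\ge2$. Choose $(u,u')\in\Omega^2$ at which the four maps
$$\operatorname{res}_u,\qquad \operatorname{res}_{u'},\qquad(\operatorname{res}_u,\operatorname{res}_{u'}),\qquad\operatorname{res}_u\circ\operatorname{res}_{u'}$$
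all have maximal rank on $\mathcal F$. Put
$$\mathcal B=\mathcal F\cap\ker\operatorname{res}_u,\qquad\mathcal A=\operatorname{res}_{u'}\mathcal F .$$
The space $\mathcal B$ consists of symmetric functions of $K$ arguments and has dimension $b(\mathcal F)<\dim\mathcal F$. The space $\mathcal A$ consists of symmetric functions of $K-1$ arguments and has dimension $a(\mathcal F)$.

Maximality of the third rank gives $\dim\operatorname{res}_{u'}\mathcal B=a(\mathcal B)$. Maximality of the fourth gives $\dim(\mathcal A\cap\ker\operatorname{res}_u)=b(\mathcal A)$. By symmetry the two restrictions commute, so $\operatorname{res}_{u'}\mathcal B\subseteq\mathcal A\cap\ker\operatorname{res}_u$. Hence
$$b(\mathcal A)\ge a(\mathcal B).\tag{1}$$

(i) We use induction on $K$ and, for fixed $K$, on $\dim\mathcal F$. We claim that
$$a(\mathcal B)\ge\binom{K-1+\lambda}{K-1}.\tag{2}$$
If not, Pascal's identity gives $b(\mathcal B)>\binom{K-1+\lambda}{K}\ge0$. When $\lambda\ge1$, the induction hypothesis for $\mathcal B$ with parameter $\lambda-1$ yields (2). When $\lambda<1$, we have $b(\mathcal B)\ge1$, and the hypothesis with parameter $0$ yields $a(\mathcal B)\ge K\ge\binom{K-1+\lambda}{K-1}$. Both cases are contradictions, so (2) holds.

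By (1) and (2), the induction hypothesis for $K-1$ applies to $\mathcal A$ with parameter $\lambda$. Therefore
$$a(\mathcal F)=b(\mathcal A)+a(\mathcal A)\ge\binom{K-1+\lambda}{K-1}+\binom{K-1+\lambda}{K-2}=\binom{K+\lambda}{K-1}.$$

(ii) Over the integers, $jK-\binom j2$ is largest at $j=K$, so we may assume $j\le K$. If $b(\mathcal B)=0$, then $a(\mathcal B)=\dim\mathcal B\ge j$. Otherwise (i) gives $a(\mathcal B)\ge K\ge j$. In both cases $b(\mathcal A)\ge j$ by (1). Induction on $K$ now gives
$$a(\mathcal F)=b(\mathcal A)+a(\mathcal A)\ge j+j(K-1)-\binom j2.\qquad\square$$

Our key observation is that every analytic family of linear maps gives rise to such a space of symmetric functions. No group action or ring structure is needed.

**THEOREM 3.2.** *Let $M(u):E\to E'$, $u\in\Omega$, be an analytic family of linear maps between finite-dimensional inner product spaces. Let $K\ge1$, and suppose that*
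$$\operatorname{Ker}(\mathbf u)=\bigcap_{i=1}^K\ker M(u_i)\ne0\qquad\text{for every }\mathbf u\in\Omega^K.$$
*Let $U$ be the span of those spaces $\operatorname{Ker}(\mathbf u)$ that have the least dimension. Put $\ell=\dim U\ge1$ and $r=\max_u\dim M(u)U$.*

*(a) We have $\ell\ge(K+1)r-\binom r2$.*

*(b) If $r\ge1$, and $q\ge1$ is the real number with $r=\binom{K+q-1}{K}$, then*
$$\ell\ge\binom{K+q}{K}=r\Big(1+\frac Kq\Big).$$

**PROOF.** The operator $S(\mathbf u)=\sum_iM(u_i)^*M(u_i)$ is positive semidefinite with kernel $\operatorname{Ker}(\mathbf u)$. It is analytic and symmetric in $u_1,\dots,u_K$. Let $v$ be its maximal rank, and let $\nu_1,\dots,\nu_v$ be its $v$ largest eigenvalues at $\mathbf u$. All other eigenvalues vanish. Define
$$Q(\mathbf u)=\prod_{i=1}^v\big(\nu_iI-S(\mathbf u)\big).$$
The elementary symmetric functions of the $\nu_i$ are, up to sign, coefficients of the characteristic polynomial of $S(\mathbf u)$. So $Q$ is analytic and symmetric in its arguments.

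Diagonalizing $S(\mathbf u)$ shows that $Q(\mathbf u)$ is $\nu_1\cdots\nu_v$ times the orthogonal projection onto $\operatorname{Ker}(\mathbf u)$. This scalar is nonzero exactly when $\operatorname{Ker}(\mathbf u)$ has the least dimension.

Let $\mathcal F=\{Q(\cdot)y:y\in E\}$. The map $y\mapsto Q(\cdot)y$ has kernel $U^\perp$, so $\dim\mathcal F=\ell$.

If $y$ lies in the range of $M(u)^*$, then $y\perp\ker M(u)$. Hence $Q(u_1,\dots,u_{K-1},u)y=0$ identically, that is, $Q(\cdot)y\in\ker\operatorname{res}_u$. The range of $M(u)^*$ has dimension $\dim M(u)U$ modulo $U^\perp$. Choosing $u$ so that both this dimension and the rank of $\operatorname{res}_u$ are maximal gives $b(\mathcal F)\ge r$.

Consequently $\ell\ge r+a(\mathcal F)$. Part (a) follows from Lemma 3.1(ii) with $j=r$. Part (b) follows from Lemma 3.1(i) with $\lambda=q-1$ and Pascal's identity. $\square$

Part (a) is a quantitative form of the stationarity principle of [1, 15]. It becomes vacuous when $r$ is much larger than $K$, and part (b) covers that range.

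Part (b) holds with equality for all positive integers $K$ and $q$. Take $E=\bigwedge^q\mathbb R^{K+q}$ and let $M(u)$ be contraction with $u\in\mathbb R^{K+q}$. For independent $u_1,\dots,u_K$, the common kernel is the line $\bigwedge^q\operatorname{span}(u_1,\dots,u_K)^\perp$. These lines span $E$, so $\ell=\binom{K+q}{K}$ and $r=\binom{K+q-1}{K}$.

### 3.2 Lessons That Reveal the Belief

Fix a prior $\rho$ and an integer $\tau\ge\max\{2,\tau(\mathcal H,\mathcal G)\}$. The teacher does not observe the normalizing constant of the student's belief. The relevant measurements are therefore
$$M_\rho(u)\,y=(A_uy)^1-(A_uy)^0\,\pi_u(\rho),\qquad u\in\mathbb R^{\mathcal G}.$$
They are analytic in $u$ and satisfy $M_\rho(u)\Phi(\rho)=0$. Any difference of observable beliefs lies in
$$E=\Big\{y\in\mathcal L:\sum_Cy_C^0=0\Big\}.$$

We need two lemmas. The first limits how large a subspace of small rank can be. It uses a standard degeneration to leading terms, as in [5].

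**LEMMA 3.3.** *If $U\subseteq E$ has dimension $\ell$, and $r=\max_u\dim M_\rho(u)U$, then*
$$\ell\le\tau r+\min\{\tau,2^r\}-1 .$$

**PROOF.** Let $V=U\oplus\mathbb R\Phi(\rho)$, which has dimension $\ell+1$. The map $z\mapsto z^1-z^0\pi_u(\rho)$ has a one-dimensional kernel. Hence $\dim A_uV\le r+1$ for all $u$.

Choose $w\in\mathbb R^{\mathcal G}$ such that the values $\langle w,e_C\rangle$ are distinct, and order the cells $C_1,C_2,\dots$ by decreasing value. Let $V_j$ consist of the vectors of $V$ that vanish on $C_1,\dots,C_{j-1}$. Let $R_j\subseteq L_{C_j}$ be the projection of $V_j$ to the component $C_j$. The kernel of this projection is $V_{j+1}$, so $\sum_j\dim R_j=\ell+1$.

For $y\in V_j$,
$$e^{-s\langle w,e_{C_j}\rangle}A_{sw}\,y\longrightarrow y_{C_j}\qquad(s\to\infty).$$
Linear independence survives small perturbations, so $R=\sum_jR_j\subseteq\mathbb R^{1+n}$ has dimension at most $r+1$. By Definition 2.3,
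$$\ell+1\le\sum_C\dim(L_C\cap R)\le\tau(r+1).$$

It remains to prove $\ell+1\le\tau r+2^r$. The first nonzero component of $\Phi(\rho)$ lies in $R$ and has positive mass. So $R'=\{z\in R:z^0=0\}$ has dimension at most $r$, and $\sum_C\dim(L_C\cap R')\le\tau r$.

The dimension of $L_C\cap R$ exceeds that of $L_C\cap R'$ by at most one, and only if $L_C\cap R$ contains a vector of mass one. The $\mathcal G$-coordinates of such a vector are the labels that $C$ assigns to $\mathcal G$. These cells therefore give distinct binary vectors in an affine space of dimension at most $r$. Such a space projects injectively onto at most $r$ coordinates, so it contains at most $2^r$ binary vectors. $\square$

**LEMMA 3.4.** *Suppose that either*

*(a) $K=p(\tau-1)+1$, where $p\ge2$ is an integer with $m\le\binom{p\tau}p$, or*

*(b) $K=\lfloor\tau+\tau/\log_2\tau+n/2\rfloor$.*

*Then there are $u_1,\dots,u_K\in\mathbb R^{\mathcal G}$ such that the maps $M_\rho(u_t)$ have no nonzero common kernel vector in $E$.*

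**PROOF.** Suppose not, and apply Theorem 3.2 to the restrictions of the maps $M_\rho(u)$ to $E$. We obtain $1\le\ell<m$ and $r\le n$. Lemma 3.3 shows that $r\ge1$ and
$$\ell\le\tau r+\tau-1.\tag{3}$$

(a) If $r\le K$, then Theorem 3.2(a) and $K+1\ge2\tau$ give
$$\ell\ge(K+1)r-\binom r2=\frac{(K+1)(r+1)+(r-1)(K+1-r)}2\ge\tau(r+1).$$
This contradicts (3).

If $r>K$, take $q$ as in Theorem 3.2(b). Since $K+p=p\tau+1$,
$$\binom{K+q}K\le\ell<\binom{p\tau}p<\binom{K+p}K .$$
Thus $q<p$, and
$$\ell>r\Big(1+\frac Kp\Big)=\tau r+\frac rp>\tau r+\tau-1 .$$
This also contradicts (3).

(b) The function $(2^s-1)/s$ is increasing for $s>0$. Considering $r<\log_2\tau$ and $r\ge\log_2\tau$ separately gives
$$\frac{\min\{\tau,2^r\}-1}{r}\le\frac{\tau-1}{\log_2\tau}.$$
Combining Theorem 3.2(a) with Lemma 3.3 and dividing by $r$, we get
$$K+1\le\tau+\frac{\tau-1}{\log_2\tau}+\frac{n-1}2 .$$
This contradicts the choice of $K$. $\square$

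The vectors in Lemma 3.4 depend on the unknown prior and need not correspond to legal lessons. Algorithm 1 removes both problems by randomization.

**Algorithm 1: Belief Identification** (input: $K$, $k$, $\varepsilon$)

1. Set $T=\lceil4nm/\varepsilon\rceil$.
2. For each $t\le K$ and $x\in\mathcal G$, draw $c_t(x)$ independently and uniformly from $\{(t-1)T,\dots,tT-1\}$. Put $c_0=0$ and $u_t=-\alpha c_t$.
3. In round $t$, show the multiset $c_t-c_{t-1}$. Let $\hat\pi_t(x)$ be the fraction of answers to $x$ that equal $1$, or $0$ if $x$ is not asked.
4. Define $\hat My=\big((A_{u_t}y)^1-(A_{u_t}y)^0\hat\pi_t\big)_{t\le K}$.
5. Find a prior $\hat\rho$ minimizing $\|\hat M\Phi(\hat\rho)\|$, and return $\Phi(\hat\rho)$.

Each lesson has at most $2nT$ examples, and the last step is a convex quadratic program.

**THEOREM 3.5.** *Let $\tau\ge\max\{2,\tau(\mathcal H,\mathcal G)\}$ be an integer.*

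*(a) If $p\ge2$ is an integer and $m\le\binom{p\tau}p$, then*
$$N(\mathcal H,\mathcal G)\le p(\tau-1)+1 .$$
*In particular, one may take $p=\max\{2,\lceil\log_\tau m\rceil\}$.*

*(b) We have $N(\mathcal H,\mathcal G)\le\tau+\tau/\log_2\tau+n/2$.*

**PROOF.** The stated choice of $p$ is valid because $\binom{p\tau}p\ge\tau^p$. Run Algorithm 1 with $K$ as in Lemma 3.4. Let $M$ be the map obtained by stacking the $M_\rho(u_t)$, and let $\sigma(c,\rho)$ be its least singular value on $E$.

*Most schedules are good.* Fix $\rho$, and multiply block $t$ of $M$ by the positive number $(A_{u_t}\Phi(\rho))^0$. The entries become polynomials of degree at most $2n$ in the variables $e^{u_t(x)}$. By Lemma 3.4, the matrix of this map in a basis of $E$ has a minor of order $\dim E$ that is a nonzero polynomial. Its degree is at most $2nm$.

The Schwartz–Zippel lemma [13] states that a nonzero polynomial of degree $d$ vanishes with probability at most $d/T$ when its variables are independent and each is uniform on $T$ values. Hence $\sigma(c,\rho)>0$ with probability at least $1-\varepsilon/2$.

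*The bound is uniform in the prior.* Consider
$$\rho\longmapsto\max_{\mathcal S}\min_{c\in\mathcal S}\sigma(c,\rho),$$
where $\mathcal S$ ranges over sets of schedules of probability at least $1-\varepsilon/2$. There are finitely many schedules, so this function is continuous. It is positive on the compact simplex of priors, and is therefore at least some $\sigma_0>0$.

*The estimate is accurate.* Let $\xi=\|(\hat\pi_t-\pi_{u_t}(\rho))_{t\le K}\|$. For every prior $\rho'$, the mass of $A_{u_t}\Phi(\rho')$ lies in $(0,1]$. Therefore $\|(\hat M-M)\Phi(\rho')\|\le\xi$. Since $M\Phi(\rho)=0$,
$$\|M(\Phi(\hat\rho)-\Phi(\rho))\|\le\|\hat M\Phi(\hat\rho)\|+\xi\le\|\hat M\Phi(\rho)\|+\xi\le2\xi .$$

Because $\mathcal D$ has full support, a large enough $k$ gives $\xi\le\varepsilon\sigma_0/2$ with probability at least $1-\varepsilon/2$, uniformly over priors and schedules. With probability at least $1-\varepsilon$, both this and $\sigma(c,\rho)\ge\sigma_0$ hold. Then $\|\Phi(\hat\rho)-\Phi(\rho)\|\le\varepsilon$. $\square$

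## 4 ON STUDENT'S HIDDEN BELIEFS

We now show that the overlap is always a lower bound, and that some classes keep a belief hidden for almost as long as Theorem 3.5(a) allows.

### 4.1 Overlap: More Questions Cannot Replace Rounds

An adaptive teacher's schedule depends on the answers she receives, so the direction she misses is not fixed in advance. The following lemma handles this by a volume argument.

**LEMMA 4.1.** *Let $N\ge1$. Suppose that for all $u_1,\dots,u_N\in\mathbb R^{\mathcal G}$, some nonzero $y\in\mathcal L$ satisfies $A_{u_t}y=0$ for every $t$. Then $N(\mathcal H,\mathcal G)>N$.*

**PROOF.** Fix a complement $F$ of $\ker\Phi$ in $\mathbb R^{\mathcal H}$, and put $\delta=1/(8m)$. Let $\mathcal K$ be the set of $f\in F$ such that $\|f\|_\infty=\delta$, some component of $\Phi(f)$ has mass at least zero, and some component has mass at most zero. This set is compact.

For each schedule, the hypothesis gives $f\in F$ with $\|f\|_\infty=\delta$ and $A_{-\alpha c_t}\Phi(f)=0$ for all $t$. A positively weighted sum of the masses of $\Phi(f)$ is then zero, so $f\in\mathcal K$.

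For a positive vector $\theta\in\mathbb R^{\mathcal H}$, let $\rho_\theta$ be its normalization. Put
$$B=[1,2]^{\mathcal H},\qquad B'=[1-\delta,2+\delta]^{\mathcal H}.$$
For $\theta\in B$ and $f\in\mathcal K$ we have $\Phi(\rho_\theta)\ne\Phi(\rho_{\theta+f})$. Otherwise $\Phi(f)$ would be a nonzero multiple of $\Phi(\theta)$, and all its masses would have the same strict sign. By compactness, the distance between these two points always exceeds $2\varepsilon_0$ for some $\varepsilon_0>0$.

Take any $k$ and any $N$-round teacher, and fix her random choices. Say that she succeeds if her error is at most $\varepsilon_0$. Each of the countably many transcripts $\omega$ determines an estimate and a schedule, and hence a vector $f_\omega\in\mathcal K$.

The priors $\rho_\theta$ and $\rho_{\theta+f_\omega}$ have the same answer probabilities along that schedule, so they give $\omega$ the same probability. If $\omega$ is a success for $\theta\in B$, it is a failure for $\theta+f_\omega\in B'$. Translating by $f_\omega$ and summing over transcripts gives
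$$\int_B\Pr\nolimits_{\rho_\theta}(\text{success})\,d\theta\le\int_{B'}\Pr\nolimits_{\rho_\theta}(\text{failure})\,d\theta .$$
This remains true after averaging over the teacher's random choices.

The box $B$ has volume $1$, and $B'$ has volume less than $e^{1/4}<3/2$. Hence some prior has failure probability at least $2/5$. Definition 2.2 therefore fails for $\varepsilon<\min\{\varepsilon_0,2/5\}$, with $N$ rounds or fewer. $\square$

**THEOREM 4.2.** *For every $\mathcal H$ and $\mathcal G$, we have $N(\mathcal H,\mathcal G)\ge\tau(\mathcal H,\mathcal G)$.*

**PROOF.** If $1\le N<\tau(\mathcal H,\mathcal G)$, some subspace $R$ satisfies $\sum_C\dim(L_C\cap R)>N\dim R$. The map $y\mapsto(A_{u_t}y)_{t\le N}$ sends $\bigoplus_C(L_C\cap R)$ into $R^N$, so it has a nonzero kernel. Apply Lemma 4.1. $\square$

Theorems 3.5(b) and 4.2 together give
$$N(\mathcal H,\mathcal G)=(1+o(1))\,\tau(\mathcal H,\mathcal G)\qquad\text{whenever }\tau(\mathcal H,\mathcal G)/n\to\infty .$$
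If $\mathcal G$ separates $\mathcal H$, the overlap is at least $m/(n+1)$, so this applies whenever $m/n^2\to\infty$.

### 4.2 Tightness: Beliefs That Stay Hidden Longest

The next construction has a small ground truth set and a larger pool of unlabeled features.

**THEOREM 4.3.** *For all integers $p\ge3$ and $\tau\ge2$, there are a class $\mathcal H$ of $\binom{p\tau}p$ hypotheses and a separating ground truth set $\mathcal G$ such that $\tau(\mathcal H,\mathcal G)\le\tau$ and*
$$N(\mathcal H,\mathcal G)>p(\tau-1)-2(p\tau)^{2/3}.$$

**PROOF.** Put $s=p\tau$. There is one hypothesis $h_I$ for each $p$-element subset $I\subseteq[s]$, and any of them may be the target. There are two kinds of features.

- The ground truth features are the points $i\in[s]$, with $h_I(i)=1$ if and only if $i\in I$.
- The unlabeled features are the partitions $J=(J_1,\dots,J_p)$ of $[s]$ into consecutive nonempty intervals, with $h_I(J)=1$ if and only if $I$ meets every interval.

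The ground truth separates $\mathcal H$, so $\Phi$ is an isomorphism. Identify $\mathbb R^{\mathcal H}$ with $\bigwedge^p\mathbb R^s$ through its standard orthonormal basis $\{\epsilon_I\}$. Then
$$h_I(J)=\langle\omega_J,\epsilon_I\rangle,\qquad\omega_J=\mathbf 1_{J_1}\wedge\cdots\wedge\mathbf 1_{J_p}.$$
Replacing each factor by the sum of the factors up to it leaves $\omega_J$ unchanged. So $\omega_J$ is a wedge of $p-1$ indicators of proper prefixes of $[s]$ with the all-ones vector $\mathbf 1$. Every choice of $p-1$ distinct nonempty proper prefixes occurs. Since prefix indicators form a basis,
$$\operatorname{span}\{\omega_J\}=\Big(\bigwedge\nolimits^{p-1}\mathbb R^s\Big)\wedge\mathbf 1.\tag{4}$$

*The overlap is at most $\tau$.* Fix $i$. For $I\ni i$, the vector $\epsilon_{I\setminus\{i\}}\wedge\mathbf 1$ has inner product $\pm1$ with $\epsilon_I$, and $0$ with every other $\epsilon_{I'}$ such that $i\in I'$. By (4), the hypotheses $\{h_I:I\ni i\}$ are linearly independent.

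In any family $B$ of $p$-element sets, some point belongs to at least $p|B|/s=|B|/\tau$ members. The corresponding vectors $(1,h_I)$ therefore have rank at least $|B|/\tau$. This proves $\tau(\mathcal H,\mathcal G)\le\tau$.

*Every short schedule has a blind direction.* Let $j=\lceil2s^{2/3}\rceil$ and $N=p(\tau-1)-j$. It suffices to prove $N(\mathcal H,\mathcal G)\ge N+1$, which is trivial unless $N\ge1$.

Fix $u_1,\dots,u_N$. Each coordinate $e_{h_I}(i)$ equals $h_I(i)$ or $1-h_I(i)$, depending only on $h^*(i)$. Hence there are scalars $\kappa_t>0$ and positive vectors $z_t\in\mathbb R^s$ with
$$e^{\langle u_t,e_{h_I}\rangle}=\kappa_t\prod_{i\in I}z_t(i).$$
The $J$-coordinate of $A_{u_t}\Phi(f)$ is thus
$$\kappa_t\Big\langle\Big(\bigwedge\nolimits^p\operatorname{diag}z_t\Big)\omega_J,\ f\Big\rangle .$$
By (4), the first vector in this inner product lies in $(\bigwedge^{p-1}\mathbb R^s)\wedge z_t$. All these coordinates therefore vanish when
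$$f\in\bigwedge\nolimits^p\operatorname{span}(z_1,\dots,z_N)^\perp .$$
This space has dimension at least
$$\binom{p+j}p\ge\binom{j+3}3>\frac{j^3}6>s^2>sN .$$

The ground truth coordinates impose only $sN$ further linear conditions, so some nonzero $f$ satisfies them too. The mass of $A_{u_t}\Phi(f)$ is $1/p$ times the sum of its ground truth coordinates, and so it also vanishes. Thus $A_{u_t}\Phi(f)=0$ for all $t$, and Lemma 4.1 applies. $\square$

**COROLLARY 4.4.** *Let $p\ge3$, $\tau\ge2$ and $m=\binom{p\tau}p$. Among all pairs $(\mathcal H,\mathcal G)$ with at most $m$ hypotheses and overlap at most $\tau$, the largest round complexity is*
$$(1+o(1))\,p(\tau-1)=\Theta\!\left(\frac{\tau\log m}{\log\tau}\right)\qquad\text{as }p\tau\to\infty .$$

**PROOF.** Combine Theorems 3.5(a) and 4.3, using $p(\tau-1)\ge p\tau/2$ and $\tau^p\le m\le(e\tau)^p$. $\square$

For example, a class that splits into just two affinely independent sets can need $(\frac12+o(1))\log_2m$ rounds.

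## 5 APPLICATION TO GENERIC RANKS

Theorem 3.2 also applies outside teaching. The *generic rank* of an irreducible affine cone $X$ spanning $\mathbb C^m$ is the least $g$ for which sums of $g$ points of $X$ are dense. By Terracini's lemma (see [15, Lemma 2.1]), it is the least $g$ such that the tangent spaces at some $g$ smooth points span $\mathbb C^m$.

**THEOREM 5.1.** *Let a group act linearly and irreducibly on $\mathbb C^m$. Let $X$ be an invariant irreducible affine cone of dimension $r$, where $1\le r<m$, and put $\theta=m/r$. Its generic rank $g$ satisfies*
$$\theta\le g\le1+(\theta-1)\frac{\ln m}{\ln\theta}.$$
*In particular, if $r\le m^{1-\varepsilon}$ with $0<\varepsilon\le1$, then $g\le\theta/\varepsilon$.*

**PROOF.** The span of $X$ is invariant, so $X$ spans $\mathbb C^m$. The lower bound is a dimension count.

Put $K=g-1\ge1$. Let $\Omega$ be the smooth locus of $X$, which is connected because $X$ is irreducible. Let $M(u)$ be the orthogonal projection onto $T_uX$. This family is real-analytic, and any $K$ of its members have a nonzero common kernel.

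In Theorem 3.2, the space $U^\perp$ is the intersection of the sums $\sum_{i\le K}T_{u_i}X$ of maximal dimension. It is a proper invariant subspace, so it is zero. Hence $U=\mathbb C^m$, and for some real $q\ge1$,
$$m\ge\binom{K+q}K=r\Big(1+\frac Kq\Big).$$
In particular, $q\ge K/(\theta-1)$.

Bernoulli's inequality gives $\frac{i+q}i\ge\big(\frac{i+q}{i+q-1}\big)^q$. Multiplying over $i=1,\dots,K$ yields $\binom{K+q}K\ge(1+K/q)^q$. The last expression is increasing in $q>0$, so
$$m\ge\theta^{K/(\theta-1)} .$$
Taking logarithms proves the upper bound. If $\theta\ge m^\varepsilon$, that bound is at most $1+(\theta-1)/\varepsilon\le\theta/\varepsilon$. $\square$

## 6 CONCLUSION & FUTURE WORK

For an honest Bayesian student of known learnability, repeatable examples and enough practice questions reveal everything about the prior that can affect his answers. The overlap bounds the number of rounds from below. Theorem 3.5 bounds how far the round complexity can exceed the overlap, and Theorem 4.3 shows that this bound is asymptotically tight in the worst case.

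Our results concern rounds and lesson sizes. The number of questions in Theorem 3.5 is finite, but we do not prove a polynomial bound on it. The extremal classes use unlabeled features, so the tightness claim is about arbitrary ground truth sets. Natural next problems are the tradeoff between rounds and questions, the least total number of examples, and identification when the student answers strategically.
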